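\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\textbf{On the number of random variables in C.R.~Rao's theorems}}

\centerline{\textbf{for locally compact Abelian groups}}

\bigskip

\begin{quote}\small
Consider independent random variables with nonvanishing characteristic functions. By C.R.~Rao's theorems, two linear forms determine three real variables up to a shift and four up to Gaussian factors. G.M.~Feldman proved group analogues in which the coefficients are endomorphisms. For all large $d$ we obtain two forms with integer matrix coefficients that determine \emph{seven} variables. They do so up to Gaussian factors on $\mathbb R^d$ and on the $d$-th power of a torsion-free solenoid, and up to a shift on $\mathbb Z(p)^d$ for all but finitely many primes $p$. No two forms determine eight variables in this sense on a nonzero finite group, or on a group whose connected component has finite positive dimension. More generally, let $r,k\ge2$. For large $d$, suitable $r$ forms determine the characteristic functions of $r^k-1$ vectors in $\mathbb R^d$ up to factors $\exp P$ with $\deg P<k$. For $r^k$ vectors this fails in every dimension.
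\end{quote}

\bigskip

\centerline{\bf 1. Introduction}

\bigskip

Extending a result of I.~Kotlarski \cite{K}, C.R.~Rao \cite{R} obtained the following statement.

\medskip

{\bf Theorem A}. {\it Let $\xi_1,\dots,\xi_n$, $n\ge3$, be independent real random variables with nonvanishing characteristic functions, and let $(a_j,b_j)\in\mathbb R^2$ be pairwise linearly independent. The joint distribution of $\sum a_j\xi_j$ and $\sum b_j\xi_j$ determines the characteristic function of each $\xi_j$ up to a factor $\exp P_j$, where $P_j$ is a polynomial of degree at most $n-2$.}

\medskip

Thus three variables are determined up to a shift, and four up to Gaussian factors. G.M.~Feldman \cite{F} transferred these two cases to groups. We quote one of the two versions of each of his theorems.

\medskip

{\bf Theorem B}. {\it Let $\xi_1,\dots,\xi_n$ be independent random variables with nonvanishing characteristic functions and values in a second countable locally compact Abelian group $X$. Let $b_j$ be continuous endomorphisms of $X$ whose pairwise differences are injective. If $n=3$, the joint distribution of $\sum\xi_j$ and $\sum b_j\xi_j$ determines the distribution of each $\xi_j$ up to a shift. If $n=4$ and $X$ is an $\boldsymbol a$-adic solenoid, it does so up to convolution with a Gaussian distribution.}

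\medskip

For $r$ forms in real variables, G.J.~Sz\'ekely and C.R.~Rao \cite{SR} found that $\binom{r+k-1}{k}$ is the largest number of distributions that can be recovered when their moments of order less than $k$ are given.

The numbers in Theorem B are the same as on the real line. But endomorphisms, unlike real numbers, need not commute, and the purpose of this article is to find how much can be gained from this. We show that for vectors of large dimension the bound $\binom{r+k-1}{k}$ is replaced by exactly $r^k-1$. For two forms and $n\ge4$, the degree $n-2$ in Theorem A is therefore replaced by $\lfloor\log_2n\rfloor$. In Theorem B one reaches seven variables on suitable finite groups (up to a shift) and on suitable connected finite-dimensional groups (up to Gaussian factors, in the two-sided sense defined below). On no nonzero group of either class can one reach eight.

We fix the notation. All groups on which random variables take values are second countable, locally compact and Abelian. For such a group $X$ we write $Y$ for its character group, $X_0$ for its connected component of zero, and $\tilde b$ for the adjoint of an endomorphism $b$. The characteristic function of a distribution $\mu$ is $\hat\mu$, the cyclic group of order $p$ is $\mathbb Z(p)$, and $\ii=\sqrt{-1}$. Gaussian distributions are defined as in \cite{F}; degenerate distributions are included. Two consequences of duality will be used (see \cite[\S24]{HR}).
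\begin{itemize}
\item If multiplication by an integer $N$ is injective on $X$, then $NY$ is dense in $Y$.
\item If $\dim X_0<\infty$, the continuous homomorphisms $Y\to\mathbb R$ form a vector space of dimension $\dim X_0$.
\end{itemize}

For a function $f:Y\to\mathbb C\setminus\{0\}$ put $D_hf(y)=f(y+h)/f(y)$. We say that $f$ has \emph{degree less than $k$} if $D_{h_1}\cdots D_{h_k}f\equiv1$ for all $h_1,\dots,h_k\in Y$. For a continuous function on $\mathbb R^d$ this means that $f=\exp P$, where $P$ is a polynomial with $\deg P<k$.

Let $b_{ij}$ be continuous endomorphisms of $X$, and consider the forms
$$
L_i=b_{i1}\xi_1+\dots+b_{in}\xi_n,\qquad i=1,\dots,r,
$$
in independent random variables. For $u=(u_1,\dots,u_r)\in Y^r$ put $A_ju=\sum_i\tilde b_{ij}u_i$. If $\xi_j$ has distribution $\mu_j$, the characteristic function of $(L_1,\dots,L_r)$ is $\prod_j\hat\mu_j(A_ju)$. Hence two families $\mu_j$, $\nu_j$ with nonvanishing characteristic functions give the same distribution of $(L_1,\dots,L_r)$ if and only if the functions $f_j=\hat\nu_j/\hat\mu_j$ satisfy
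\begin{equation}\label{main}
\prod_{j=1}^nf_j(A_ju)=1,\qquad u\in Y^r.
\end{equation}
We say that the forms \emph{determine the distributions}
\begin{itemize}
\item \emph{up to factors of degree less than $k$}, if for any two such families all $f_j$ have degree less than $k$;
\item \emph{up to a shift}, if $\nu_j$ is always a shift of $\mu_j$;
\item \emph{up to Gaussian factors}, if always $\mu_j*\gamma_j=\nu_j*\gamma_j'$ for some Gaussian $\gamma_j$, $\gamma_j'$.
\end{itemize}
In dimension one, one of $\gamma_j$, $\gamma'_j$ can be taken degenerate. An example in \cite[Section 3]{F} shows that both are needed already for four variables on $\mathbb R^2$. Determination up to Gaussian factors implies determination up to factors of degree less than $3$.

\bigskip

\centerline{\bf 2. Proof of the main theorem}

\bigskip

\begin{theorem}\label{th1}
Let $r,k\ge2$ and $n<r^k$. There is $d_0$ such that for every $d\ge d_0$ one can find integer $(d\times d)$-matrices $b_{ij}$, with $b_{1j}=I$, and an even positive integer $N$ with the following property. If multiplication by $N$ is injective on a group $G$, then on $X=G^d$ the forms $L_1,\dots,L_r$ determine the distributions up to factors of degree less than $k$.

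For $X=\mathbb R^d$, $d\ge d_0$, the same conclusion holds for $b_{1j}=I$ and almost all real matrices $b_{ij}$, $i\ge2$.
\end{theorem}

The theorem rests on the injectivity of a certain linear map (Lemma \ref{l5}). We take for $b_{ij}$ polynomials in two unitary matrices that almost commute. In the commutative limit the map degenerates on an algebraic set. By a theorem of O.~Gabber, only the part of this set whose ideal is closed under the Poisson bracket can obstruct injectivity. Lemmas \ref{l1}--\ref{l3} show that this part misses the compact torus.

In Lemmas \ref{l1}--\ref{l5} we assume that $r,k\ge2$ and $n<r^k$. For a subspace $E\subset(\mathbb C^r)^{\otimes k}$, let $E_\alpha$ be the span of the images of $E$ under all linear operators acting in the $\alpha$-th factor. Then $E\subset E_\alpha$, and $E_\alpha=\mathbb C^r\otimes U$ for some $U$, with $\mathbb C^r$ in the $\alpha$-th place.

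\begin{lemma}\label{l1}
If $2\le\dim E\le r^k-2$, then $\dim E_\alpha\ge\dim E+2$ for some $\alpha$.
\end{lemma}

{\bf Proof}. Order the index set $\{1,\dots,r\}^k$ of the standard basis lexicographically. Let $\Gamma$ be the set of leading indices of the nonzero elements of $E$, so that $|\Gamma|=\dim E$. An \emph{$\alpha$-line} is a set of $r$ indices that differ only in the $\alpha$-th coordinate. The leading indices of $E_\alpha=\mathbb C^r\otimes U$ are obtained from those of $U$ by inserting an arbitrary $\alpha$-th coordinate. So they form a union of $\alpha$-lines containing $\Gamma$. If the lemma is false, then
\begin{equation}\label{lines}
\text{for each $\alpha$, at most one point outside $\Gamma$ lies on an $\alpha$-line meeting $\Gamma$.}
\end{equation}

Call a $1$-line full if it lies in $\Gamma$, and empty if it misses $\Gamma$. At least two points lie outside $\Gamma$. Hence, by (\ref{lines}), some $1$-line is empty, and at most one $1$-line is neither full nor empty.

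Call two $1$-lines adjacent if their fixed coordinates differ in exactly one place $\beta$. By (\ref{lines}) for $\beta$, a line adjacent to an empty line contains at most one point of $\Gamma$. In particular it is not full. The adjacency graph is connected and vertex-transitive, so it stays connected after one vertex is deleted. Delete the line that is neither full nor empty, if there is one. All remaining lines must then be empty. The deleted line is adjacent to one of them, so $|\Gamma|\le1$, a contradiction. $\Box$

\medskip

Introduce variables $T_{\alpha ij}$, where $1\le\alpha\le k$, $2\le i\le r$, $1\le j\le n$. Those with a fixed $\alpha$ form the \emph{$\alpha$-th group}. Put
$$
v_{\alpha j}=(1,T_{\alpha2j},\dots,T_{\alpha rj}),\qquad W_j=v_{1j}\otimes\dots\otimes v_{kj}.
$$

\begin{lemma}\label{l2}
Suppose that at a complex point $t$ the vectors $v_{11},\dots,v_{1n}$ are distinct and the tensors $W_1,\dots,W_n$ are linearly dependent. Then there are $\alpha$ and polynomials $g_1,g_2\in\mathbb Q[T]$ vanishing at $t$ whose gradients at $t$ with respect to the $\alpha$-th group are linearly independent.
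\end{lemma}

{\bf Proof}. Choose a minimal dependent family $W_j(t)$, $j\in J$, and let $E$ be its span. The tensors $W_j(t)$ are nonzero and pairwise nonproportional. So $2\le\dim E=|J|-1\le r^k-2$, and we can take $\alpha$ from Lemma \ref{l1}.

The coordinates of $\Omega=\bigwedge_{j\in J}W_j$ are polynomials over $\mathbb Q$ vanishing at $t$. Let $\omega$ span the top exterior power of $E$. By minimality, the wedge product of any $|J|-1$ of our tensors is a nonzero multiple of $\omega$. Therefore the differential of $\Omega$ at $t$ is
$$
d\Omega=\Big(\sum_{j\in J}c_j\,dW_j\Big)\wedge\omega,\qquad\text{with all }c_j\ne0.
$$
Vary only the $\alpha$-th group. The vectors $dv_{\alpha j}$ then range independently over $\{0\}\times\mathbb C^{r-1}$, which is a complement to $\mathbb Cv_{\alpha j}$. Since $W_j(t)\in E$, the sum in parentheses ranges modulo $E$ over the whole of $E_\alpha/E$. The kernel of multiplication by $\omega$ is $E$. Thus the Jacobian matrix of $\Omega$ with respect to the $\alpha$-th group has rank $\dim E_\alpha/E\ge2$. Two suitable coordinates of $\Omega$ are the required polynomials. $\Box$

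\medskip

Let $S=(\mathbb C\setminus\{0\})^2$, with coordinates $z,\zeta$. A point of $S^k$ is written $s=(s_1,\dots,s_k)$, where $s_\alpha=(z_\alpha,\zeta_\alpha)$. Let $\mathbb T^{2k}\subset S^k$ be the torus $|z_\alpha|=|\zeta_\alpha|=1$. On the ring $R$ of complex Laurent polynomials on $S^k$ define
\begin{equation}\label{br}
\partial_\alpha=z_\alpha\frac{\partial}{\partial z_\alpha},\quad
\partial'_\alpha=\zeta_\alpha\frac{\partial}{\partial\zeta_\alpha},\quad
\{g,h\}=\sum_{\alpha=1}^k(\partial_\alpha g\,\partial'_\alpha h-\partial'_\alpha g\,\partial_\alpha h).
\end{equation}

Fix polynomials $t_{ij}(z,\zeta)$, $2\le i\le r$, $1\le j\le n$, of total degree $k(2k+1)$, such that all their coefficients together are algebraically independent over $\mathbb Q$. Such families of coefficients are dense, so we may also require that
\begin{equation}\label{sep}
|t_{2j}(z,\zeta)-j|<1/2\quad\text{for }|z|=|\zeta|=1.
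\end{equation}
Put $t_{1j}=1$. Let $Z\subset S^k$ be the algebraic set of those $s$ for which $W_1,\dots,W_n$ become linearly dependent under the substitution $T_{\alpha ij}=t_{ij}(s_\alpha)$.

\begin{lemma}\label{l3}
Let $C\subset Z$ be an irreducible closed algebraic set whose ideal $I(C)\subset R$ is closed under the bracket $(\ref{br})$. Then $C\cap\mathbb T^{2k}=\emptyset$.
\end{lemma}

{\bf Proof}. Assume that $C$ meets the torus.

1. \emph{Choice of a point.} Let $\mathcal J$ be the polynomial ring over $\mathbb Q$ in variables $T_{\alpha ij}^{a,a'}$, $a,a'\ge0$, where $T^{0,0}_{\alpha ij}=T_{\alpha ij}$. An element has \emph{order at most $m$} if it involves only variables with $a+a'\le m$. Let $\partial_\alpha$ and $\partial'_\alpha$ be the derivations of $\mathcal J$ that raise $a$, respectively $a'$, by one in the variables with first index $\alpha$ and annihilate the other variables. Formula (\ref{br}) defines a bracket on $\mathcal J$. The homomorphism
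$$
\mathcal J\to R,\qquad T_{\alpha ij}^{a,a'}\mapsto\partial_\alpha^a(\partial_\alpha')^{a'}t_{ij}(s_\alpha),
$$
preserves brackets. So the preimage $\mathfrak p$ of $I(C)$ is closed under the bracket.

Let $\alpha\ne\beta$. The equality $s_\alpha=s_\beta$ cannot hold identically on $C$. Otherwise $I(C)$ would contain
$$
\{z_\alpha-z_\beta,\zeta_\alpha-\zeta_\beta\}=z_\alpha\zeta_\alpha+z_\beta\zeta_\beta,
$$
which would equal $2z_\alpha\zeta_\alpha\ne0$ on $C$.

The ring $\mathcal J$ is countable, and $C$ is not a countable union of proper closed algebraic subsets. Hence there is $s\in C$ with distinct $s_1,\dots,s_k$ such that
$$
\mathfrak p=\{h\in\mathcal J:h(\tau)=0\},
$$
where $\tau$ is the family of values at $s$ of the images of the variables of $\mathcal J$.

2. \emph{The gradients at $\tau$ of the elements of $\mathfrak p$ of order at most $2k$ span a space of dimension at most $2k$.} Let $\tau^*$ consist of the coordinates of $\tau$ with $a+a'\le2k$, and let $e$ be their number. Let $c$ be the family of coefficients of the $t_{ij}$. The coordinates of $\tau^*$ are linear forms in $c$ over the field $\mathbb Q(s)$. These linear forms are independent, because a polynomial of degree at most $k(2k+1)$ can have arbitrary jets of order $2k$ at $k$ distinct points.

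Complete them to a basis of the linear forms in $c$. Then $\mathbb Q(s,c)$ is generated by the $2k$ coordinates of $s$, by $\tau^*$, and by $|c|-e$ further elements. Its transcendence degree is at least $|c|$. So the transcendence degree of $\mathbb Q(\tau^*)$ is at least $e-2k$. Every derivation of $\mathbb Q(\tau^*)$ gives a vector annihilated by all the gradients in question, and the assertion follows.

3. \emph{Construction of too many gradients.} Since $C$ meets the torus, (\ref{sep}) shows that $T_{12j}-T_{12l}\notin\mathfrak p$ for $j\ne l$. So Lemma \ref{l2} applies at the point $(t_{ij}(s_\alpha))$. It gives an index $\alpha$, which we now fix, and elements $g_1,g_2\in\mathfrak p$ of order zero.

For $h$ of order at most $m$, define a vector $\sigma_m(h)$ of forms in two indeterminates $\lambda,\lambda'$ by
$$
\sigma_m(h)_{ij}=\sum_{a+a'=m}\frac{\partial h}{\partial T^{a,a'}_{\alpha ij}}(\tau)\,\lambda^a(\lambda')^{a'}.
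$$
The vectors $\sigma_0(g_1)$ and $\sigma_0(g_2)$ are linearly independent. By the chain rule,
$$
\sigma_{m+1}(\partial_\alpha h)=\lambda\sigma_m(h),\qquad
\sigma_{m+1}(\partial'_\alpha h)=\lambda'\sigma_m(h),
$$
while $\sigma_{m+1}$ annihilates $\partial_\beta h$ and $\partial_\beta'h$ for $\beta\ne\alpha$. Hence, if $g$ and $h$ have order at most $m$,
\begin{equation}\label{sym}
\sigma_{m+1}(\{g,h\})=\ell_g\,\sigma_m(h)-\ell_h\,\sigma_m(g),\qquad
\ell_g=(\partial_\alpha g)(\tau)\lambda'-(\partial'_\alpha g)(\tau)\lambda.
\end{equation}

We claim that for every $m\ge0$ there is $h_m\in\mathfrak p$ of order at most $m$ with $\sigma_m(h_m)\ne0$. If $\partial_\alpha^mg_1$ and $\partial_\alpha^mg_2$ lie in $\mathfrak p$ for all $m$, take $h_m=\partial_\alpha^mg_2$.

Otherwise let $a$ be the largest integer such that both lie in $\mathfrak p$ for all $m\le a$. After renumbering, $\partial_\alpha^{a+1}g_1\notin\mathfrak p$. Then $g=\partial_\alpha^ag_1$ belongs to $\mathfrak p$, and $\ell_g\ne0$. Put
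$$
h_m=\partial_\alpha^mg_2\quad(m\le a),\qquad h_{m+1}=\{g,h_m\}\quad(m\ge a).
$$
These elements lie in $\mathfrak p$ and have the required orders. For $m\le a$ we have $\sigma_m(h_m)=\lambda^m\sigma_0(g_2)\ne0$. By (\ref{sym}),
$$
\sigma_{a+1}(h_{a+1})=\lambda^a\big(\ell_g\,\sigma_0(g_2)-\ell_{h_a}\sigma_0(g_1)\big)\ne0.
$$
For $m>a$ we have $\sigma_m(g)=0$, so $\sigma_{m+1}(h_{m+1})=\ell_g\,\sigma_m(h_m)\ne0$. The claim is proved.

Each $h_m$ has a nonzero derivative at $\tau$ with respect to a variable absent from $h_0,\dots,h_{m-1}$. So the gradients of $h_0,\dots,h_{2k}$ at $\tau$ are linearly independent. This contradicts part 2. $\Box$

\medskip

We use Gabber's theorem in the following form.

\begin{lemma}[{\cite[Theorem II]{Ga}}]\label{l4}
Let $\mathcal B$ be an associative unital algebra over $\mathbb C[\varepsilon]/(\varepsilon^2)$, and let $\mathcal M$ be a finitely generated left $\mathcal B$-module. Suppose that both are free over $\mathbb C[\varepsilon]/(\varepsilon^2)$, and that $\mathcal B/\varepsilon\mathcal B$ is a finitely generated commutative $\mathbb C$-algebra. Define a bracket on $\mathcal B/\varepsilon\mathcal B$ by $gh-hg=\varepsilon\{\bar g,\bar h\}$. Then the radical of the annihilator of $\mathcal M/\varepsilon\mathcal M$ is closed under this bracket.
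\end{lemma}

The same then holds for each minimal prime $\mathfrak q$ over this radical. Indeed, take $w\notin\mathfrak q$ lying in all the other minimal primes. For $g,h\in\mathfrak q$, the elements $wg$ and $wh$ lie in the radical, and $\{wg,wh\}\equiv w^2\{g,h\}\pmod{\mathfrak q}$.

Given $(d\times d)$-matrices $b_{ij}$, let $B_j$ be the $(rd\times d)$-matrix with blocks $b_{1j},\dots,b_{rj}$. Consider the linear map
$$
\Theta:\big((\mathbb C^d)^{\otimes k}\big)^n\to(\mathbb C^{rd})^{\otimes k},\qquad
\Theta(F_1,\dots,F_n)=\sum_{j=1}^nB_j^{\otimes k}F_j.
$$

\begin{lemma}\label{l5}
For every sufficiently large $d$ there are complex matrices $b_{ij}$, with $b_{1j}=I$, for which $\Theta$ is injective.
\end{lemma}

{\bf Proof}. Let $\mathcal A$ be the algebra over $\mathbb C[q,q^{-1}]$ with invertible generators $z_\alpha,\zeta_\alpha$, $1\le\alpha\le k$, such that $z_\alpha\zeta_\alpha=q\zeta_\alpha z_\alpha$ and generators with different indices commute. The ordered monomials $\prod_\alpha z_\alpha^{a_\alpha}\zeta_\alpha^{a'_\alpha}$ form a basis of $\mathcal A$. We lift Laurent polynomials to $\mathcal A$ by means of this basis. Put $\varepsilon=q-1$. Then $\mathcal A/\varepsilon\mathcal A=R$, and a computation on monomials shows that the bracket of Lemma \ref{l4} is (\ref{br}).

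Let $M$ be the $(r^k\times n)$-matrix over $\mathcal A$ with entries
$$
M_{(i_1,\dots,i_k),j}=\prod_{\alpha=1}^kt_{i_\alpha j}(z_\alpha,\zeta_\alpha).
$$
Let $\mathcal R\subset\mathcal A^n$ be the left submodule generated by its rows. Put
$$
\mathcal R'=\{v\in\mathcal A^n:\varepsilon^mv\in\mathcal R\text{ for some }m\ge0\},\qquad\mathcal N=\mathcal A^n/\mathcal R'.
$$
Multiplication by $\varepsilon$ is injective on $\mathcal A$ and on $\mathcal N$. So Lemma \ref{l4} applies to $\mathcal A/\varepsilon^2\mathcal A$ and $\mathcal N/\varepsilon^2\mathcal N$.

Let $\mathfrak a\subset R$ be the annihilator of $\mathcal N/\varepsilon\mathcal N$. It contains the $(n\times n)$-minors of $M$ modulo $\varepsilon$, so its zero set lies in $Z$. By Lemmas \ref{l4} and \ref{l3}, no irreducible component of this zero set meets $\mathbb T^{2k}$.

On the torus, the complex conjugate of a Laurent polynomial is again a Laurent polynomial. Summing the squared moduli of generators of $\mathfrak a$, we obtain $g\in\mathfrak a$ that is positive on the torus. The Fourier series of the smooth function $1/g$ converges absolutely. Multiplying $g$ by a suitable partial sum, we find $\varphi\in\mathfrak a$ such that the absolute values of the coefficients of $1-\varphi$ have sum less than $1/2$.

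Since $\varphi\in\mathfrak a$, each row of $\varphi I_n$ belongs to $\mathcal R'+\varepsilon\mathcal A^n$. Consequently there are $m\ge0$ and matrices $K$, $K'$ over $\mathcal A$ such that
\begin{equation}\label{inv}
K'M=\varepsilon^m(\varphi I_n+\varepsilon K).
\end{equation}

Now put $q=e^{2\pi\ii/d}$, $d\ge2$. On $\mathbb C^d$, with basis $e_l$ indexed by $l\in\mathbb Z/d\mathbb Z$, define unitary operators by $Ue_l=q^le_l$ and $Ve_l=e_{l+1}$. Then $UV=qVU$. So $\mathcal A$ acts on $(\mathbb C^d)^{\otimes k}$, with $z_\alpha$ and $\zeta_\alpha$ acting as $U$ and $V$ in the $\alpha$-th factor. In this representation $M$ becomes the block matrix of $\Theta$ for $b_{ij}=t_{ij}(U,V)$.

All monomials act by unitary operators. Hence $\|\varphi-1\|<1/2$, and $\|K\|$ is bounded independently of $d$. For large $d$ we thus have $0<|\varepsilon|$ and $|\varepsilon|\,\|K\|<1/2$. The right-hand side of (\ref{inv}) is then invertible, so $\Theta$ is injective. $\Box$

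\medskip

{\bf Proof of Theorem \ref{th1}}. Let $d$ be as in Lemma \ref{l5}. Some maximal minor of $\Theta$ is a nonzero polynomial in the entries of $b_{ij}$, $i\ge2$. So $\Theta$ is injective for some integer matrices and for almost all real ones. Fix such integer matrices. Let $H$ be the character group of $G$. Then $Y=H^d$, and $A_j:H^{rd}\to H^d$ is given by the transpose of $B_j$. It is surjective because $b_{1j}=I$.

For $j\ne l$ the images of $B_j$ and $B_l$ meet only in zero, since a common vector $w\neq0$ would give a common element $w^{\otimes k}$ of the images of $B_j^{\otimes k}$ and $B_l^{\otimes k}$. Also, the transpose of $\Theta$ is surjective over $\mathbb Q$. Clearing denominators, we find an even $N>0$ with two properties.
\begin{enumerate}
\item[(i)] For $j\ne l$ there is an integer matrix $C_{jl}$ with $A_jC_{jl}=NI$ and $A_lC_{jl}=0$.
\item[(ii)] The image of $(\mathbb Z^{rd})^{\otimes k}$ under $w\mapsto(A_j^{\otimes k}w)_{j=1}^n$ contains $N\big((\mathbb Z^d)^{\otimes k}\big)^n$.
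\end{enumerate}
Assume that multiplication by $N$ is injective on $G$, so that $NY$ is dense in $Y$. Let the functions $f_j=\hat\nu_j/\hat\mu_j$ satisfy (\ref{main}).

We begin with the finite difference method, as in \cite{F}. Fix $j$, and apply to (\ref{main}) the operators $D_{C_{jl}h_l}$ for all $l\ne j$, where $h_l\in Y$. By (i), all factors except the $j$-th disappear, and we get $\big(\prod_{l\ne j}D_{Nh_l}\big)f_j\equiv1$. By continuity, $f_j$ has degree less than $n-1$.

Suppose that some $f_j$ does not have degree less than $k$. Let $m\ge k$ be the largest integer for which some $m$-fold difference of some $f_j$ is not identically $1$. Then for every $j$ the function
$$
\Phi_j(h_1,\dots,h_m)=D_{h_1}\cdots D_{h_m}f_j(y)
$$
does not depend on $y$ and is a continuous homomorphism in each argument. From (\ref{main}) we obtain
\begin{equation}\label{top}
\prod_j\Phi_j(A_ju^{(1)},\dots,A_ju^{(m)})=1,\qquad u^{(1)},\dots,u^{(m)}\in Y^r.
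\end{equation}
Fix $\eta_1,\dots,\eta_k\in H$ and $u^{(k+1)},\dots,u^{(m)}\in Y^r$. Define homomorphisms $\Psi_j:(\mathbb Z^d)^{\otimes k}\to\mathbb C\setminus\{0\}$ by
$$
\Psi_j(v_1\otimes\dots\otimes v_k)=\Phi_j(v_1\eta_1,\dots,v_k\eta_k,A_ju^{(k+1)},\dots,A_ju^{(m)}).
$$
In (\ref{top}) put $u^{(\alpha)}=w_\alpha\eta_\alpha$ for $\alpha\le k$, where $w_\alpha\in\mathbb Z^{rd}$. This gives $\prod_j\Psi_j(A_j^{\otimes k}w)=1$ for all $w\in(\mathbb Z^{rd})^{\otimes k}$. By (ii), $\Psi_j^N\equiv1$ for each $j$.

The elements $v\eta$, with $v\in\mathbb Z^d$ and $\eta\in H$, generate $Y$, and $A_j$ is surjective. Hence $\Phi_j(Nh_1,h_2,\dots,h_m)\equiv1$. By density, $\Phi_j\equiv1$ for all $j$, contrary to the choice of $m$.

For $G=\mathbb R$ and real matrices, (i) and (ii) hold with $\mathbb R$ in place of $\mathbb Z$ and $N=1$. Each $\Phi_j$ is then the exponential of an $\mathbb R$-multilinear function, and the same argument applies. $\Box$

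\medskip

The next lemma interprets the cases $k=2$ and $k=3$.

\begin{lemma}\label{l6}
Let $f:Y\to\mathbb C\setminus\{0\}$ be continuous, with $f(0)=1$ and $f(-y)=\overline{f(y)}$.

$(a)$ If $f$ has degree less than $2$, it is a character.

$(b)$ Suppose that $f$ has degree less than $3$, that $X$ has no elements of order $2$, and that $\dim X_0<\infty$. Then $f=\hat\gamma/\hat\gamma'$ for some Gaussian $\gamma$, $\gamma'$. If moreover $X_0=\{0\}$, then $f$ is a character.
\end{lemma}

{\bf Proof}. In case $(a)$, $f$ is a homomorphism and $|f(y)|^2=f(y)f(-y)=1$.

In case $(b)$, the function $\Phi(y,h)=f(y+h)/(f(y)f(h))$ is a homomorphism in each argument. It is real, since $\Phi(y,h)=\Phi(-y,-h)=\overline{\Phi(y,h)}$. Thus $\Phi(2y,h)>0$, and the density of $2Y$ gives $\Phi>0$. It follows that $f/|f|$ is a character and that $\log|f(y)|=\frac12\log\Phi(y,y)$.

The function $\log\Phi$ is continuous and biadditive. So $\log|f|$ is a real quadratic form in a basis of the continuous homomorphisms $Y\to\mathbb R$. Write this form as a difference of two nonnegative forms. If $X_0=\{0\}$, the basis is empty and $|f|\equiv1$. $\Box$

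\begin{corollary}\label{c1}
For every sufficiently large $d$ there are integer $(d\times d)$-matrices $b_1,\dots,b_7$ such that the forms
$$
L_1=\xi_1+\dots+\xi_7,\qquad L_2=b_1\xi_1+\dots+b_7\xi_7
$$
determine the seven distributions

$(a)$ up to Gaussian factors on $\mathbb R^d$ and on $\Sigma_{\boldsymbol a}^d$, where $\Sigma_{\boldsymbol a}$ is the $\boldsymbol a$-adic solenoid with character group $\mathbb Q$;

$(b)$ up to a shift on $\mathbb Z(p)^d$ for all but finitely many primes $p$, and on $\mathbb Q_p^d$ for every prime $p$.
\end{corollary}

{\bf Proof}. Apply Theorem \ref{th1} with $r=2$, $k=3$, and then Lemma \ref{l6}. The groups $\mathbb R$, $\Sigma_{\boldsymbol a}$ and $\mathbb Q_p$ are torsion-free. For $\mathbb Z(p)$ it is enough that $p$ does not divide $N$. $\Box$

\medskip

By property (i), the differences $b_j-b_l$, $j\ne l$, are injective on all these groups. So the forms in Corollary \ref{c1} satisfy the condition on the coefficients in Theorem B.

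\bigskip

\centerline{\bf 3. Sharpness of the main theorem}

\bigskip

In this section the coefficients $b_{ij}$ are arbitrary continuous endomorphisms.

\begin{theorem}\label{th2}
Let $r,k\ge2$ and $\dim X_0=d$, where $1\le d<\infty$. Assume that
\begin{equation}\label{count}
n\binom{d+k-1}{k}>\binom{rd+k-1}{k},
\end{equation}
which is always the case if $n\ge r^k$. Then no $r$ linear forms determine the $n$ distributions up to factors of degree less than $k$. In particular, no two forms determine eight distributions up to Gaussian factors.
\end{theorem}

We need a way to realize polynomial solutions of (\ref{main}) by probability distributions. Fix $a>(d+k)/2$, and let $\rho_T$ be the probability density on $\mathbb R^d$ proportional to $(T^2+|x|^2)^{-a}$. It has finite moments of order $k$. It is a mixture of centered Gaussian densities, so $\hat\rho_T>0$.

\begin{lemma}\label{l7}
Let $\psi$ be a Schwartz function on $\mathbb R^d$ with $\psi(0)=1$ and $\psi(-y)=\overline{\psi(y)}$. For all large $T$, the function $\psi\hat\rho_T$ is the characteristic function of a distribution with finite moments of order $k$.
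\end{lemma}

{\bf Proof}. We have $\psi=\hat g$, where $g$ is a real Schwartz function with integral $1$. The function $(T^2+|x|^2)^{1/2}$ is $1$-Lipschitz and at least $T$. So the ratio $\rho_T(x-x')/\rho_T(x)$ lies between $(1+|x'|/T)^{-2a}$ and $(1+|x'|/T)^{2a}$. Therefore
$$
\sup_x\left|\frac{(g*\rho_T)(x)}{\rho_T(x)}-1\right|\le\int|g(x')|\big((1+|x'|/T)^{2a}-1\big)\,dx'.
$$
The right-hand side tends to zero as $T\to\infty$. Thus $0<g*\rho_T<2\rho_T$ for large $T$. $\Box$

\medskip

{\bf Proof of Theorem \ref{th2}}. The inequality $n\ge r^k$ implies (\ref{count}), because $\prod_{l=0}^{k-1}\frac{rd+l}{d+l}<r^k$.

Let $\pi:Y\to\mathbb R^d$ be the map whose coordinates form a basis of the continuous homomorphisms $Y\to\mathbb R$. There are linear maps $A_j':\mathbb R^{rd}\to\mathbb R^d$ with $\pi(A_ju)=A_j'(\pi u_1,\dots,\pi u_r)$. By (\ref{count}) there are real homogeneous polynomials $P_1,\dots,P_n$ of degree $k$ on $\mathbb R^d$, not all zero, such that
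\begin{equation}\label{rel}
\sum_jP_j\circ A_j'=0.
\end{equation}
The subgroup $\pi(Y)$ spans $\mathbb R^d$, so it contains a lattice. After multiplying all $P_j$ by a common constant, we may therefore assume that $k!\,P_l(\pi h)=1$ for some $l$ and some $h\in Y$.

By Lemma \ref{l7}, for large $T$ the functions
$$
\chi(y)=\hat\rho_T(y)\exp\{-|y|^{2k}\},\qquad\chi_j(y)=\chi(y)\exp\{\ii^kP_j(y)\}
$$
are nonvanishing characteristic functions on $\mathbb R^d$. By Bochner's theorem there are distributions $\mu_j$, $\nu_j$ on $X$ with $\hat\mu_j=\chi\circ\pi$ and $\hat\nu_j=\chi_j\circ\pi$. The ratios $f_j=\exp\{\ii^kP_j\circ\pi\}$ satisfy (\ref{main}) by (\ref{rel}). However, $D_h^kf_l=\exp\{\ii^k\}\ne1$. $\Box$

\medskip

We can now give the vector counterpart of the theorem of Sz\'ekely and Rao.

\begin{corollary}\label{c2}
Let $r,k\ge2$. Consider $n$ independent random vectors in $\mathbb R^d$ with nonvanishing characteristic functions and finite moments of order $k-1$. If $n<r^k$ and $d$ is large enough, there are $r$ forms with matrix coefficients whose joint distribution, together with the moments of order less than $k$ of the vectors, determines all $n$ distributions uniquely. If $n\ge r^k$, no such forms exist for any $d$.
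\end{corollary}

{\bf Proof}. For $n<r^k$, Theorem \ref{th1} gives $f_j=\exp P_j$ with $\deg P_j<k$ and $P_j(0)=0$. Equality of the moments gives $f_j(y)=1+o(|y|^{k-1})$ as $y\to0$, so $P_j=0$. For $n\ge r^k$, the distributions constructed in the proof of Theorem \ref{th2} have finite moments of order $k$, and $f_j(y)=1+O(|y|^k)$. So their moments of order less than $k$ agree. $\Box$

\medskip

Corollary \ref{c1}$(b)$ is also sharp for finite groups.

\begin{theorem}\label{th3}
Let $X$ be a nonzero finite Abelian group and let $n\ge8$. Then no two linear forms determine the $n$ distributions up to a shift.
\end{theorem}

{\bf Proof}. Let $p$ be a prime dividing $|X|$. The subgroup $\{x:px=0\}$ is invariant under all endomorphisms, and it is enough to find distributions supported in it. So we may assume that $X=Y=\mathbb Z(p)^d$.

It suffices to find nonvanishing functions $f_j$, not all characters, with $f_j(0)=1$ and $f_j(-y)=\overline{f_j(y)}$, such that $\prod_jf_j\circ A_j$ is a character of $Y^2$. Indeed, this character is trivial on $\bigcap_j{\rm Ker}\,A_j$. So it equals $\prod_j\chi_j\circ A_j$ for some characters $\chi_j$ of $Y$, and after dividing $f_j$ by $\chi_j$ we have (\ref{main}). Put $\hat\mu_j(0)=1$, $\hat\mu_j(y)=\delta$ for $y\ne0$, and $\hat\nu_j=f_j\hat\mu_j$. For small $\delta>0$, both are characteristic functions of distributions close to the Haar distribution. If $f_j$ is not a character, then $\nu_j$ is not a shift of $\mu_j$.

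Let $p$ be odd. For $p\ge5$ consider the functions $\exp\{2\pi\ii P(y)/p\}$, where $P$ is a cubic form with coefficients in $\{0,\dots,p-1\}$. For $p=3$ consider instead the functions
$$
\exp\Big\{\frac{2\pi\ii}{9}\Big(\sum_la_ly_l^3+3P(y)\Big)\Big\},
$$
where $P$ involves only the other cubic monomials and all coefficients lie in $\{0,1,2\}$. These are well defined, since $(y+3)^3\equiv y^3\pmod9$.

In both cases we have $p^{\binom{d+2}3}$ functions, each satisfying $f(0)=1$ and $f(-y)=\overline{f(y)}$. Their third differences are symmetric trilinear forms with values in the $p$-th roots of unity. These forms are distinct, since their values on basis vectors recover the coefficients. On $Y^2$ there are only $p^{\binom{2d+2}3}$ such forms, and $n\binom{d+2}3>\binom{2d+2}3$. So two different $n$-tuples of our functions give products $\prod_jf_j\circ A_j$ with the same third differences. The quotients of these two tuples are not all characters, while the corresponding product is a character by Lemma \ref{l6}$(b)$.

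Let $p=2$ and $d\ge2$. Argue in the same way with the $2^{\binom d2}$ functions $(-1)^{Q(y)}$, where $Q(y)=\sum_{l<m}a_{lm}y_ly_m$. Their second differences are distinct alternating forms, and $n\binom d2>\binom{2d}2$. Now Lemma \ref{l6}$(a)$ applies.

Finally, let $p=2$ and $d=1$. There are only four homomorphisms $Y^2\to Y$, so we may assume that $A_1=A_2$. Put $f_1(1)=2$ and $f_2(1)=1/2$, and let all other values of the functions $f_j$ be $1$. $\Box$

\begin{remark}{\rm
For $r=2$ and $k=3$, condition (\ref{count}) reads $n>8-12/(d+2)$. So if $0<\dim X_0<\infty$, seven variables can be determined up to Gaussian factors only when $\dim X_0\ge10$. On an $\boldsymbol a$-adic solenoid itself, the number four in Theorem B cannot be increased.}
\end{remark}

\begin{remark}{\rm
On $\mathbb R^d$, commuting coefficients give nothing beyond the scalar bound. They have a common eigenvector $v\in\mathbb C^d$. The $n$ polynomials $\langle v,A_ju\rangle^k$ are then forms of degree $k$ in the $r$ quantities $\langle v,u_i\rangle$. For $n>\binom{r+k-1}k$ they are linearly dependent. The real or the imaginary part of this dependence is a nontrivial relation (\ref{rel}), and the proof of Theorem \ref{th2} applies.}
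\end{remark}

\begin{remark}{\rm
Some restriction on $X$ is needed in Theorems \ref{th2} and \ref{th3}. On $X=\mathbb Z$ the forms $\sum\xi_j$ and $\sum j\xi_j$ determine any number of distributions up to a shift. Indeed, the finite difference method shows that each $f_j$ has finite degree. The group $Y$ is a circle, so every continuous function on $Y^m$, $m\ge2$, that is a homomorphism in each argument equals $1$.}
\end{remark}

\bigskip

\centerline{\bf 4. Comments}

\bigskip

Restrict $\Theta$ to symmetric tensors and pass to the dual map. Lemma \ref{l5} then shows that, for $n<r^k$ and large $d$, a generic union of $n$ linear spaces of dimension $d-1$ in $\mathbb P^{rd-1}$ imposes independent conditions on forms of degree $k$. This is a case of a conjecture of E.~Carlini, M.V.~Catalisano and A.V.~Geramita \cite{CCG1}. The closest earlier results known to us concern lines \cite{HH}, a plane together with lines \cite{CCG1}, quadrics \cite{CCG2}, and degrees $k\ge n-1$ \cite{D,KS}. The last range corresponds to the bound in Theorem A. For $k=2$, the assertion of Theorem \ref{th1} about $\mathbb R^d$ can also be deduced from \cite{CCG2}. The case $k\ge3$, which includes Corollary \ref{c1}, does not follow from these results.

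The elimination of unknown functions by finite differences is taken from \cite{F}. The count in Theorem \ref{th2} is the vector form of the one in \cite{SR}. The functions used for $p=3$ in Theorem \ref{th3} are nonclassical polynomials in the sense of \cite{TZ}. Identity (\ref{inv}) is analogous to M.~Gromov's theorem that a generic underdetermined linear differential operator has a differential right inverse \cite[2.3.8]{Gr}, which is also proved by counting conditions on jets.

Our proof gives no estimate for $d_0$ or $N$, and it does not exhibit the integer matrices explicitly. In particular, we do not know whether seven variables can be determined up to Gaussian factors already on $\mathbb R^{10}$, where the two sides of (\ref{count}) are both equal to $1540$.

\end{document}
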